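# Exact Growth Conditions for the Disturbance Factor of a Conjugate Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

The conjugate gradient projection method of Liu, Jian, and Jiang has a disturbance factor $\mu\ge1$ in its line search. A larger factor makes a step easier to accept. We let the factor follow an arbitrary schedule $\mu_k\ge1$ and determine which schedules are safe. Consider solvable convex constrained equations with a monotone $L$-Lipschitz mapping in dimension $n\ge2$, and let the initial step exceed $1/L$. The iterates converge to a solution on all such problems if and only if $\sum\mu_k^{-2}=\infty$. This condition remains necessary for gradients of strongly convex functions. If one asks only that the residuals at the trial points come arbitrarily close to zero, the exact condition for paramonotone mappings is $\sum\mu_k^{-1}=\infty$. For general monotone mappings it is again $\sum\mu_k^{-2}=\infty$, provided that $n\ge6$ or the schedule is nondecreasing. With an initial step below $1/L$, every schedule is safe. Finally, a residual bound is derived for sparse signal recovery with a normalized sensing matrix.

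## 1. Introduction

Many equilibrium and sparse recovery problems can be written as

$$F(x)=0,\qquad x\in\mathscr C. \tag{1}$$

Here $\mathscr C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone:

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y. \tag{2}$$

The mapping is *paramonotone* if equality in (2) forces $F(x)=F(y)$. Strictly monotone mappings and gradients of convex functions have this property [11]. We write $F_k=F(x_k)$, use the Euclidean norm, and denote the projection onto $\mathscr C$ by $P_{\mathscr C}$.

Hyperplane projection methods [2, 3] solve (1) without derivatives. A line search from $x_k$ finds a trial point $z_k$, and $F(z_k)$ defines a hyperplane separating $x_k$ from the solutions. The acceptance tests in [4, 5] were relaxed by Guo and Wan [6]. Liu, Jian, and Jiang [1] relaxed them further in their conjugate gradient projection method (CGPM) by means of a constant *disturbance factor* $\mu$. Later work clips the residual factor of the test to a fixed interval [7], drops Lipschitz continuity [8], or obtains rates under a test with a fixed relative tolerance [9].

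The conclusion of [1] suggests adjusting $\mu$ dynamically. Since increasing $\mu$ can only shorten a given line search, we ask: *how fast may the disturbance factor grow before the method fails?* The answer depends on which of two properties is required.

- **(I)** The iterates $x_k$ converge to a solution of (1).
- **(T)** The trial points satisfy $\liminf_k\|F(z_k)\|=0$.

Property (I) implies (T). If all zeros of $F$ lie in $\mathscr C$, then (T) means that a subsequence of the trial points converges to a solution.

Let $\beta$ be the initial step of the line search. For solvable problems with a monotone $L$-Lipschitz mapping, our contributions are the following.

(i) If $\beta L>1$ and $n\ge2$, a schedule guarantees (I) exactly when $\sum\mu_k^{-2}=\infty$. If $\beta L<1$ or $n=1$, every schedule does.

(ii) If $\beta L>1$ and $n\ge2$, a schedule guarantees (T) for paramonotone mappings exactly when $\sum\mu_k^{-1}=\infty$. This condition also suffices for unconstrained affine problems.

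(iii) If $\beta L>1$ and $n\ge6$, a schedule guarantees (T) for all monotone mappings exactly when $\sum\mu_k^{-2}=\infty$. For nondecreasing schedules the same holds for $n\ge2$, and the failure in the plane occurs on an open set of starting points.

Sufficiency of $\sum\mu_k^{-2}=\infty$ is a small extension of the proof in [1]. The main content is necessity, with no regularity imposed on the schedule, and the second threshold. We know of no earlier necessary and sufficient condition for a vanishing tolerance in these line searches.

The closest analogue is due to Brézis and Lions [10]. For proximal steps $\lambda_k$, they use $\sum\lambda_k^2=\infty$ for monotone operators and $\sum\lambda_k=\infty$ for subdifferentials. The situation here differs, because gradient structure does not weaken the condition for the iterates. Yoon et al. [9, Remark 2] already observed that the extreme value of their tolerance gives a bound only at the trial points.

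Section 2 states the algorithm, and Section 3 proves the sufficient conditions. Section 4 constructs the counterexamples. Section 5 treats compressed sensing, and Section 6 concludes.

## 2. The CGPM with a Dynamic Disturbance Factor

Throughout, $\beta>0$, $\sigma,\rho\in(0,1)$ and $\nu>1/2$ are arbitrary but fixed.

*2.1. The Search Direction.* Let $\vartheta_k$ be the angle between $F_k$ and $F_{k-1}$. The direction of [1] can be written as $d_k=-F_k+e_k$, where $e_0=0$ and

$$e_k=\beta_k^{\rm LJJ}d_{k-1},\qquad \beta_k^{\rm LJJ}=\frac{(1-\max\{0,\cos\vartheta_k\})\|F_k\|^2}{\nu(\|F_k\|^2+\|d_{k-1}\|^2)}. \tag{3}$$

We have $\|F_k\|^2+\|d_{k-1}\|^2\ge2\|F_k\|\|d_{k-1}\|$ and $\|F_k-F_{k-1}\|^2\ge2(1-\cos\vartheta_k)\|F_k\|\|F_{k-1}\|$. Hence, for any nonzero vectors $F_k$ and $F_{k-1}$,

$$\|e_k\|\le\frac{\|F_k\|}{2\nu},\qquad \|e_k\|\le\frac{\|F_k-F_{k-1}\|^2}{2\|F_{k-1}\|},\qquad \beta_k^{\rm LJJ}\le\frac{\|F_k-F_{k-1}\|^2}{\|F_k\|\|F_{k-1}\|}. \tag{4}$$

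The last two bounds make the conjugate term quadratically small after a short step. They are a quantitative version of the restart property studied in [13].

*2.2. The Line Search Strategy.* Given $\mu_k\ge1$, let $\alpha_k$ be the largest $\alpha\in\{\beta\rho^i:i\ge0\}$ for which $z=x_k+\alpha d_k$ satisfies

$$-F(z)^Td_k\ge\sigma\alpha\,\frac{\|F(z)\|}{\max\{\|F(z)\|,\mu_k\}}\,\|d_k\|^2. \tag{5}$$

A constant schedule gives the rule of [1]. A point with $F(z)=0$ defines no hyperplane, so we stop at such a point if it lies in $\mathscr C$ and reject it otherwise.

For the accepted point $z_k$, define the unit normal and the *depth* of the cut by

$$v_k=F(z_k)/\|F(z_k)\|,\qquad t_k=v_k^T(x_k-z_k).$$

Then (5) is equivalent to

$$t_k\ge\frac{\sigma\|x_k-z_k\|^2}{\max\{\|F(z_k)\|,\mu_k\}}. \tag{6}$$

*2.3. Algorithm.*

> **Algorithm 1.**
>
> Step 0: choose $x_0\in\mathscr C$ and put $k=0$.
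>
> Step 1: stop if $F_k=0$.
>
> Step 2: form $d_k$ from (3).
>
> Step 3: find $\alpha_k$ by (5), and put $z_k=x_k+\alpha_kd_k$.
>
> Step 4: put $x_{k+1}=P_{\mathscr C}[x_k-t_kv_k]$, increase $k$, and go to Step 1.

A run that stops has found a solution and counts as satisfying (I) and (T). We consider infinite runs from now on, so that $F_k\ne0$ and $F(z_k)\ne0$ for all $k$.

## 3. Convergence Property

**Assumption H.** Problem (1) has a solution, and $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

Fix a solution $x^*$, and put $R=\|x_0-x^*\|$ and $\tau=1-1/(2\nu)$. The first lemma is essentially Lemmas 2 and 3 of [1]. Its constants do not depend on the schedule.

**Lemma 1.** *Under Assumption H,*

$$-F_k^Td_k\ge\tau\|F_k\|^2,\qquad \tau\|F_k\|\le\|d_k\|\le2\|F_k\|,\qquad \alpha_k\ge\underline\alpha:=\min\Big\{\beta,\frac{\rho\tau}{4(L+\sigma)}\Big\}.$$

*Proof.* The bounds on $d_k$ follow from the first inequality in (4). If $0<\alpha\le\tau/(4(L+\sigma))$, then

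$$-F(x_k+\alpha d_k)^Td_k\ge(\tau/4-L\alpha)\|d_k\|^2\ge\sigma\alpha\|d_k\|^2>0,$$

so $\alpha$ is accepted. □

The next lemma retains a term that the usual analysis discards.

**Lemma 2.** *Under Assumption H, the following hold.*

*(i) The sequences $\{x_k\}$ and $\{z_k\}$ are bounded, $\|x_{k+1}-x_k\|\le t_k$, $v_k^T(z_k-x^*)\ge0$, and*

$$\sum_k t_k^2+2\sum_k t_k\,v_k^T(z_k-x^*)\le R^2. \tag{7}$$

*(ii) With $c_0=\sigma\tau^2\underline\alpha^2/\max\{1,(1+2\beta L)LR\}$,*

$$\|F(z_k)\|\le(1+2\beta L)\|F_k\|,\qquad t_k\ge c_0\|F_k\|^2/\mu_k. \tag{8}$$

*(iii) If (I) fails, then $\inf_k\|F_k\|>0$ and $\sum_k\|e_k\|<\infty$.*

*Proof.* (i) Monotonicity gives $v_k^T(z_k-x^*)\ge0$. Nonexpansiveness of $P_{\mathscr C}$ gives $\|x_{k+1}-x_k\|\le t_k$ and

$$\|x_{k+1}-x^*\|^2\le\|x_k-t_kv_k-x^*\|^2=\|x_k-x^*\|^2-t_k^2-2t_kv_k^T(z_k-x^*).$$

Summation yields (7). It also follows that $\|F_k\|\le LR$, so both sequences are bounded.

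(ii) The first bound follows from $\|z_k-x_k\|\le2\beta\|F_k\|$. Since $\mu_k\ge1$, the denominator in (6) is at most $\mu_k\max\{1,(1+2\beta L)LR\}$. Lemma 1 now gives the second bound.

(iii) If $\inf_k\|F_k\|=0$, some cluster point of $\{x_k\}$ solves (1). The distance to every solution is nonincreasing, so (I) holds. If $\inf_k\|F_k\|>0$, then (4) gives $\|e_k\|=O(t_{k-1}^2)$, which is summable by (7). □

**Theorem 1.** *Under Assumption H,*

$$\min_{k<N}\|F_k\|\le(R/c_0)^{1/2}\Big(\sum_{k<N}\mu_k^{-2}\Big)^{-1/4}. \tag{9}$$

*Property (I) holds if $\sum\mu_k^{-2}=\infty$. It holds for every schedule if $\beta L<1$ or $n=1$.*

*Proof.* Inequality (9) follows from (7) and (8). Suppose that (I) fails. Then $\inf_k\|F_k\|>0$, so $\sum\mu_k^{-2}<\infty$ by (9). Moreover, $t_k\to0$ and $e_k\to0$.

If $n=1$, then $t_k=\alpha_k\|d_k\|$ is bounded away from zero, a contradiction. If $\beta L<1$, then

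$$\frac{t_k\|F(z_k)\|}{\alpha_k}=-F(z_k)^Td_k\ge(1-\beta L)\|d_k\|^2-e_k^Td_k.$$

The left side tends to zero, while the right side has a positive lower limit. This is again a contradiction. □

The second sum in (7) is linear in $t_k$, and this leads to the second threshold. Case (a) below adapts a familiar divergent-series argument for paramonotone mappings; see [12].

**Theorem 2.** *Let Assumption H hold and let $\sum\mu_k^{-1}=\infty$. Then (T) holds if (a) $F$ is paramonotone, or (b) $F$ is affine and $\mathscr C=\mathbb R^n$.*

*Proof.* Suppose that $\|F(z_k)\|\ge\varepsilon>0$ for all $k$. By (8), $\|F_k\|$ is bounded away from zero. Lemma 2 then gives

$$\sum t_k=\infty,\qquad t_k\to0,\qquad \sum\|e_k\|<\infty,\qquad \sum t_kF(z_k)^T(z_k-x^*)<\infty. \tag{10}$$

(a) By (10), some cluster point $\bar z$ of $\{z_k\}$ satisfies $F(\bar z)^T(\bar z-x^*)=0$. Paramonotonicity gives $F(\bar z)=0$, a contradiction.

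(b) Translate so that $x^*=0$ and $F(x)=Qx$, and put $B=Q+Q^T\succeq0$. Since $\|Bz\|^2\le2\|B\|F(z)^Tz$, we have

$$\sum t_k\|Bz_k\|^2<\infty. \tag{11}$$

By Lemma 1, the steps lie in a finite set $\mathcal A$. For $\alpha\in\mathcal A$ put $y_k^\alpha=x_k-\alpha F_k$, so that $z_k=y_k^{\alpha_k}+\alpha_ke_k$. We first show that one step size accounts for all but a finite part of $\sum t_k$.

The identity

$$\tfrac12\alpha_k^2d_k^TBd_k=(F(z_k)-F_k)^T(z_k-x_k)=-\alpha_kF_k^Td_k-t_k\|F(z_k)\|$$

shows that $\liminf\|Bd_k\|>0$. Hence $\liminf\|BF_k\|>0$. There is therefore $\delta>0$ such that, for large $k$ and distinct $\alpha,\alpha'\in\mathcal A$,

$$\|By_k^\alpha\|+\|By_k^{\alpha'}\|\ge\delta. \tag{12}$$

Put $m_k=\min_{\alpha\in\mathcal A}\|By_k^\alpha\|^2$. By (10) and (11), $\sum t_km_k<\infty$, and so $\liminf m_k=0$. Also $|m_{k+1}-m_k|\le Kt_k$ for some $K$. For any $a>0$, each descent of $m_k$ from above $2a$ to below $a$ contributes at least $a^2/K$ to $\sum t_km_k$. Thus $m_k\to0$.

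Since $x_{k+1}-x_k\to0$, (12) shows that the minimizing $\alpha$ is eventually a constant $\bar\alpha$. For large $k$ with $\alpha_k\ne\bar\alpha$, we have $\|Bz_k\|\ge\delta/2$. By (11), the corresponding $t_k$ are summable.

Write $y_k=y_k^{\bar\alpha}$. Then $y_{k+1}=y_k-t_k(I-\bar\alpha Q)v_k$. Along the indices with $\alpha_k=\bar\alpha$, we have $y_k-z_k\to0$ and $Q^Ty_k=By_k-Qy_k=-F(z_k)+o(1)$. Consequently,

$$y_k^T(I-\bar\alpha Q)v_k=v_k^Tz_k+\bar\alpha\|F(z_k)\|+o(1)\ge\bar\alpha\varepsilon+o(1).$$

So $\|y_{k+1}\|^2\le\|y_k\|^2-\bar\alpha\varepsilon t_k$ at all large such indices. At the other indices the increments are $O(t_k)$ and hence summable. Therefore $\|y_k\|^2\to-\infty$, which is impossible. □

*Remark 1.* Both theorems concern a single run, so $\mu_k$ may be computed from that run. For example, let $\Phi$ be continuous on $(0,\infty)$. Any rule with $1\le\mu_k\le\Phi(\|F_k\|)\sqrt{k+1}$ gives (I), however fast $\Phi$ grows at zero. Indeed, $\Phi(\|F_k\|)$ would be bounded on a failing run, contradicting Theorem 1.

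## 4. Counterexamples

In this section $\mathscr C=\mathbb R^n$, the schedule is given in advance, and $L>1/\beta$. Fix $\eta\in(0,1/3]$ with $1+5\eta\le\beta L$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants only.

*4.1. Setup.* Most of the examples prescribe a trajectory and then interpolate a mapping, as is done for minimization methods in [14]. We use three classical facts.

- **Whitney–Glaeser theorem [15].** Let $E\subseteq\mathbb R^2$, $f:E\to\mathbb R$ and $g:E\to\mathbb R^2$. Suppose that $\|g(x)-g(y)\|\le M\|x-y\|$ and $|f(y)-f(x)-g(x)^T(y-x)|\le M\|x-y\|^2$ for all $x,y\in E$. Then $f$ extends to a $C^1$ function on $\mathbb R^2$ whose gradient is $O(M)$-Lipschitz and equals $g$ on $E$.
- **Kirszbraun's theorem [16].** A Lipschitz mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.
- **Hilbert's curve [17].** There is a $1/2$-Hölder mapping $[0,1]\to[0,1]^2$ which, for each $p$, maps the $4^p$ intervals $[l4^{-p},(l+1)4^{-p}]$ onto the $4^p$ distinct dyadic squares of side $2^{-p}$.

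For a bounded positive sequence $w$ and $q\in(0,1)$, its *$q$-envelope* is $\hat w_k=\sup_jq^{|k-j|}w_j$. It majorizes $w$, and its consecutive ratios lie in $[q,1/q]$. For $p=1,2$ it satisfies $\sum\hat w_k^p\le\frac{1+q^p}{1-q^p}\sum w_k^p$.

A *unit run* is a run of Algorithm 1 in which the line search is replaced by $\alpha_k=1$. Scaling turns a suitable unit run into a true run.

**Lemma 3.** *Suppose that a unit run for $F$ has $\|d_k\|\le3$ and $t_k\ge c/\mu_k$ for all $k$, where $c>0$. Put $\kappa=c/(9\sigma)$. Then Algorithm 1, applied to $x\mapsto(\kappa/\beta)F(x/\kappa)$ from $\kappa x_0$, always accepts $\beta$ and generates the points $\kappa x_k$ and $\kappa z_k$.*

*Proof.* The parameter $\beta_k^{\rm LJJ}$ is unchanged when its vector arguments are multiplied by a common positive number. By induction, the new direction is $(\kappa/\beta)d_k$ and the first trial point is $\kappa z_k$. Its depth satisfies $\kappa t_k\ge9\sigma\kappa^2/\mu_k\ge\sigma\|\kappa d_k\|^2/\mu_k$, so (6) holds. □

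The next lemma absorbs the conjugate term exactly.

**Lemma 4.** *Let points $x_k,z_k$, unit vectors $v_k$ and numbers $t_k>0$ satisfy*

$$x_{k+1}=x_k-t_kv_k,\qquad v_k^T(x_{k+1}-z_k)=0. \tag{13}$$

*Put $d_k=z_k-x_k$. Suppose that $1/2\le\|d_k\|\le2$ and $\|d_k-d_{k-1}\|\le a_k$, where $0<a_k\le10^{-3}$ and $a_{k-1}\le2a_k$. Then there are vectors $e_k=O(a_k^2)$ such that the given points form a unit run for every mapping satisfying*

$$F(x_k)=x_k-z_k+e_k,\qquad F(z_k)\in(0,\infty)\,v_k\qquad\text{for all }k. \tag{14}$$

*Proof.* Put $e_0=0$. We construct $e_k=b_kd_{k-1}$ with $b_k\in[0,a_k]$ by induction. For $b\in[0,a_k]$, consider $F_k=-d_k+bd_{k-1}$ and $F_{k-1}=-d_{k-1}+e_{k-1}$. Both have norm at least $1/4$, and

$$\|F_k-F_{k-1}\|\le a_k+2a_k+2a_{k-1}\le7a_k.$$

By (4), the resulting value of $\beta_k^{\rm LJJ}$ is at most $784a_k^2\le a_k$. So the continuous function $b\mapsto\beta_k^{\rm LJJ}$ maps $[0,a_k]$ into itself and has a fixed point $b_k\le784a_k^2$. With this choice, (3) reproduces $d_k$, and (13) is Step 4. □

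*4.2. Strongly Convex Problems.*

**Theorem 3.** *In each case below there are a starting point and a strongly convex function on $\mathbb R^2$ with the stated behavior. The gradient $F$ of this function vanishes at the origin, and $\beta F-I$ is $\eta$-Lipschitz.*

*(a) If $\sum\mu_k^{-2}<\infty$, the cluster points of $\{x_k\}$ form a circle of positive radius about the origin.*

*(b) If $\sum\mu_k^{-1}<\infty$, the iterates converge to a nonsolution, and $\|F(z_k)\|$ is a positive constant.*

*Proof.* *The trajectory.* Let $h>0$ be small and put $\phi_k=h\hat w_k$, with the following choices.

- In (a), first fix a large integer $m$. Let $\hat w$ be the $2^{-1/m}$-envelope of $w_k=1/\mu_k+1/(k+1)$, and put $\varepsilon_k=\phi_k^2$.
- In (b), let $\hat w$ be the $1/2$-envelope of $w_k=1/\mu_k$, and put $\varepsilon_k=h$.

Identify $\mathbb R^2$ with $\mathbb C$. Set $\varepsilon_{-1}=\varepsilon_0$, $u_0=r_0=1$, and

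$$u_{k+1}=e^{i\phi_k}u_k,\qquad r_{k+1}=r_k\cos\phi_k-\varepsilon_{k-1}\sin\phi_k,$$

$$x_k=(r_k-i\varepsilon_{k-1})u_k,\qquad v_k=-iu_{k+1},\qquad z_k=\varepsilon_kv_k.$$

Direct multiplication gives (13), with

$$t_k=r_k\sin\phi_k+\varepsilon_{k-1}\cos\phi_k-\varepsilon_k=r_k\phi_k+O(\phi_k^2).$$

In both cases $\sum(\phi_k^2+\varepsilon_{k-1}\phi_k)\to0$ as $h\to0$. For small $h$, therefore, $r_k$ decreases within $[0.9,1]$, and $\phi_k/2\le t_k\le2\phi_k$. Lemma 4 applies with $a_k=5\phi_k$ and gives $e_k=O(\phi_k^2)$.

We need two separation estimates. First, (13) gives

$$\|x_k\|^2-\|x_{k+1}\|^2=t_k^2+2t_k\varepsilon_k\ge t_k^2. \tag{15}$$

Second, let $j<l$ and $\Sigma=\phi_j+\dots+\phi_{l-1}\le1$. The vectors $v_j,\dots,v_{l-1}$ then make angles at most $1$ with $v_j$, so

$$\|x_l-x_j\|\ge(t_j+\dots+t_{l-1})\cos1\ge\Sigma/4. \tag{16}$$

Let $D$ be the closed disc of radius $1/2$ about the origin, and put $E=D\cup\{x_k:k\ge0\}$. Prescribe $f=0$ and $g=0$ on $D$, and $g(x_k)=g_k:=-z_k+e_k$.

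*Interpolation in case (a).* Put $f(x_k)=0$, and take $h$ so small that $m\sup_k\phi_k\le1$. If $0<|j-k|\le m$, then (16) gives $\|x_j-x_k\|\ge\phi_k/8\ge m\phi_k^2/8$. If $|j-k|>m$, at least $m$ of the intervening steps have length at least $\phi_k/4$. Then (15) gives $\|x_j-x_k\|\ge m\phi_k^2/48$. The distance from $x_k$ to $D$ obeys the same bound. Since $g_k=O(\phi_k^2)$,

$$\|g_k\|=O(1/m)\operatorname{dist}(x_k,E\setminus\{x_k\}).$$

The Whitney–Glaeser conditions thus hold with $M=O(1/m)$.

*Interpolation in case (b).* Take $h$ so small that $\sum\phi_k\le1$, so that (16) applies to all pairs. We have $\|g_k\|\le\omega$ and $\|g_{k+1}-g_k\|\le\omega\phi_k$, where $\omega=O(h+\sup_k\phi_k)$. Define

$$f(x_0)=0,\qquad f(x_{k+1})=f(x_k)+g_k^T(x_{k+1}-x_k).$$

For $j<l$, any two of $g_j,\dots,g_l$ differ by at most $\omega\Sigma$. Hence, for $p\in\{j,l\}$,

$$|f(x_l)-f(x_j)-g_p^T(x_l-x_j)|\le2\omega\Sigma^2.$$

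Also $|f(x_k)|\le2\omega$ and $\operatorname{dist}(x_k,D)\ge0.4$. By (16), the Whitney–Glaeser conditions hold with $M=O(\omega)$.

*The mapping.* In either case we can make $M$ so small that the extension has an $\eta$-Lipschitz gradient. Then $F=I+\nabla f$ is the gradient of a strongly convex function. It satisfies (14), because $F(z_k)=z_k=\varepsilon_kv_k$. Since $t_k\ge h/(2\mu_k)$, Lemma 3 gives a true run.

In (a), $\phi_k\to0$, $\varepsilon_k\to0$ and $\sum\phi_k=\infty$, so the cluster set is a full circle. In (b), $\sum t_k<\infty$, $r_k\ge0.9$, and $\|z_k\|$ is constant. □

*4.3. General Monotone Problems.* In Theorem 3(a), the trial points still converge to the solution. Without paramonotonicity, they can fail as well.

**Theorem 4.** *Let $\sum\mu_k^{-2}<\infty$.*

*(a) There is a monotone $L$-Lipschitz mapping on $\mathbb R^6$ with a unique zero for which (T) fails from some starting point.*

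*(b) If the schedule is nondecreasing, there is such a mapping on $\mathbb R^2$ for which (T) fails from every point of an open annulus.*

*Proof.* Let $J$ be a skew-symmetric orthogonal matrix. In the plane, take $J$ to be multiplication by $-i$. Define $G(0)=0$ and

$$G(x)=\varphi(\|x\|)\frac{x}{\|x\|}+\eta\chi(\|x\|)Jx,$$

where $\varphi(r)=\min\{r,(1+\eta)(r-\eta/8)_+\}$ and $\chi(r)=\min\{1,(2-4r)_+\}$. The two terms have Lipschitz constants at most $1+\eta$ and $3\eta$. Moreover, $G(x)=\eta Jx$ for $\|x\|\le\eta/8$, and $G(x)=x$ for $\|x\|\ge1/2$.

Let $g$ be any $\eta$-Lipschitz mapping that vanishes for $\|x\|\le1/2$. Then $F=G+g$ is $(1+5\eta)$-Lipschitz. On $\|x\|\le1/4$, it is the gradient of a convex function plus a skew linear mapping. On each of the regions $1/4\le\|x\|\le1/2$ and $\|x\|\ge1/2$, it is the identity plus a nonexpansive mapping. Every segment splits into finitely many pieces lying in these regions, so $F$ is monotone. Its zero set is convex and has the origin as an isolated point, so the zero is unique.

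By Lemma 3, it remains to choose $g$ and exhibit suitable unit runs.

**(a)** Here the normal $v_k$ has to be a Lipschitz function of $x_k$, although the step lengths may be very irregular. We use Hilbert's curve to keep different turns of the trajectory apart.

*Step 1: one label for each half-turn.* Let $\phi_k=h\hat w_k$, where $\hat w$ is the $1/2$-envelope of $1/\mu_k+1/(k+1)$ and $h$ is small. Put $s_k=\sum_{j<k}\phi_j$, so that $s_k\to\infty$. Let $\omega_j$ be the $1/2$-envelope of the sequence

$$j\mapsto\max\{\phi_k:j\pi\le s_k<(j+1)\pi\}.$$

For small $h$, we have $\sum\omega_j^2\le\frac53\sum\phi_k^2\le1$.

Place consecutive intervals of lengths $\omega_j^2$ in $[0,1]$. The $j$th contains a 4-adic interval of length at least $\omega_j^2/8$. Let $y_j\in[0,1]^2$ be the center of the square onto which Hilbert's curve maps that interval. These squares have disjoint interiors. Together with the Hölder property, this gives

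$$\|y_j-y_l\|\ge(\omega_j+\omega_l)/6\quad(j\ne l),\qquad \|y_{j+1}-y_j\|\lesssim\omega_j. \tag{17}$$

By the triangle inequality,

$$\|y_{j+1}-y_{l+1}\|\asymp\|y_j-y_l\|. \tag{18}$$

*Step 2: a curve whose tangent is Lipschitz in its position.* For $s\in[j\pi,(j+1)\pi]$, let $j'$ be the even and $j''$ the odd member of $\{j,j+1\}$. Define

$$\Gamma(s)=\big(e^{is},\ \cos^2(s/2)\,y_{j'},\ \sin^2(s/2)\,y_{j''}\big)\in\mathbb R^6.$$

A label changes only where its weight and the derivative of that weight vanish. Thus $\Gamma'$ is $O(1)$-Lipschitz, and $\|\Gamma'\|\asymp1$.

Take $k<l$ with $s_k\in[j\pi,(j+1)\pi)$. Write $s_l=s_k+2\pi m+\delta$, where $m\ge0$ is an integer and $|\delta|\le\pi$. Put $\Delta=\|y_j-y_{j+2m}\|$. One of the two weights at $s_k$ is at least $1/2$, so (18) gives

$$\|\Gamma(s_k+2\pi m)-\Gamma(s_k)\|\gtrsim\Delta,\qquad \|\Gamma'(s_k+2\pi m)-\Gamma'(s_k)\|\lesssim\Delta.$$

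Shifting the argument by $\delta$ changes $\Gamma$ and $\Gamma'$ by $O(|\delta|)$. The first block alone gives $\|\Gamma(s_l)-\Gamma(s_k)\|\gtrsim|\delta|$. Hence

$$\|\Gamma'(s_l)-\Gamma'(s_k)\|\lesssim|\delta|+\Delta\lesssim\|\Gamma(s_l)-\Gamma(s_k)\|.$$

We also have $\phi_k+\phi_l\lesssim|\delta|+\Delta$. For $m=0$, this holds because $\delta\ge\max\{\phi_k,\phi_{l-1}\}$. For $m\ge1$, it follows from (17), since $\omega_j\ge\phi_k$ and $\omega_{j+2m}\ge\phi_l/2$.

Put $\gamma=\Gamma/\|\Gamma\|$ and $u_k=\gamma(s_k)$. Radial projection is a diffeomorphism of $S^1\times\mathbb R^4$ onto an open subset of the unit sphere, and $\Gamma$ stays in a fixed compact set. Therefore $\gamma'$ is $O(1)$-Lipschitz, $\|\gamma'\|\asymp1$, and

$$\|\gamma'(s_k)-\gamma'(s_l)\|+\phi_k+\phi_l\lesssim\|u_k-u_l\|\qquad(k\ne l). \tag{19}$$

*Step 3: the run.* Let $x_0=u_0$ and $x_{k+1}=(x_k^Tu_{k+1})u_{k+1}$. Since $u_k^Tu_{k+1}=1-O(\phi_k^2)$, we have $x_k=r_ku_k$ with $r_k\in[0.9,1]$ for small $h$. Furthermore,

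$$x_k-x_{k+1}=-r_k\phi_k\gamma'(s_k)+O(\phi_k^2).$$

Write this vector as $t_kv_k$ with $t_k>0$ and $\|v_k\|=1$. Then $t_k\asymp\phi_k\ge h/\mu_k$ and $v_k=-\gamma'(s_k)/\|\gamma'(s_k)\|+O(\phi_k)$. Since $\|x_k-x_l\|\ge0.9\|u_k-u_l\|$, (19) yields

$$\|v_k-v_l\|+\phi_k+\phi_l\lesssim\|x_k-x_l\|\qquad(k\ne l). \tag{20}$$

Put $z_k=-hJv_k$. Both $z_k$ and $x_{k+1}$ are orthogonal to $v_k$, so (13) holds. By (20), Lemma 4 applies with $a_k$ a constant multiple of $\phi_k$, and it gives $e_k=O(\phi_k^2)$.

Prescribe $g(x_k)=-z_k+e_k$, and $g=0$ on $\|x\|\le1/2$. By (20) and $\|x_k\|\ge0.9$, these data have Lipschitz constant $O(h+\sup_k\phi_k)$, which is at most $\eta$ for small $h$. Extend $g$ by Kirszbraun's theorem. For $h\le\eta/8$ we have $F(z_k)=\eta hv_k$. Thus (14) holds and $\|F(z_k)\|$ is a positive constant, which proves (a).

**(b)** For small $h$, define $p_k>0$ by

$$1/p_k=\min_{j\le k}(\mu_j/h+k-j).$$

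Then $h/\mu_k\le p_k\le h$. Since the schedule is nondecreasing, $0\le1/p_{k+1}-1/p_k\le1$, and hence $0\le p_k-p_{k+1}\le p_k^2$. Also

$$1/p_k\ge\min\{\mu_{\lceil k/2\rceil}/h,\ 1/h+k/2\},$$

so $\sum p_k^2\to0$ as $h\to0$. Put $\varrho_k=1+4\sum_{j\ge k}p_j^2$. For small $h$ we have $\varrho_0<2$.

Let $\psi$ interpolate the values $\psi(\varrho_k)=p_k$ linearly, with $\psi=0$ on $[0,1]$ and $\psi=p_0$ on $[\varrho_0,\infty)$. It is nondecreasing, $1/4$-Lipschitz, and at most $h$. Let $\zeta$ be the piecewise linear function equal to $1$ on $[1,2]$ and to $0$ outside $[1/2,3]$. In complex notation, set

$$g(x)=-\varepsilon\,\zeta(|x|)\,(1+i\psi(|x|))\,x.$$

Choose $\varepsilon\le\eta/24$, independently of $h$, so small that $g$ is $\eta$-Lipschitz. Then take $h$ sufficiently small relative to $\varepsilon$.

Consider the unit run from any $x_0$ with $\varrho_0<|x_0|<2$. Write $r_k=|x_k|$ and $\psi_k=\psi(r_k)$. We claim that

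$$\varrho_k\le r_k\le2,\qquad |e_k|\le576\,\psi_k^2. \tag{21}$$

This is true for $k=0$. Suppose that it holds at $k$. Then $p_k\le\psi_k\le h$ and

$$z_k=\varepsilon(1+i\psi_k)x_k+e_k.$$

Thus $\varepsilon/2\le|z_k|\le3\varepsilon$, and $\phi_k:=\arg(z_k/x_k)$ lies in $[\psi_k/2,2\psi_k]$. Hence $F(z_k)=-i\eta z_k$, and $x_{k+1}$ is the projection of $x_k$ onto the line $\mathbb Rz_k$. Therefore

$$t_k=r_k\sin\phi_k\in[\psi_k/4,4\psi_k],\qquad r_k\ge r_{k+1}=r_k\cos\phi_k\ge r_k-4\psi_k^2.$$

The function $r-4\psi(r)^2$ is increasing, so $r_{k+1}\ge\varrho_k-4p_k^2=\varrho_{k+1}$. Also $\psi_{k+1}\ge\psi_k-\psi_k^2\ge\psi_k/2$. Since $F$ is $3$-Lipschitz and $|F_k|\ge1/2$, (4) gives $|e_{k+1}|\le9t_k^2\le576\psi_{k+1}^2$. This proves (21).

Consequently $t_k\ge h/(4\mu_k)$, $|d_k|\le3$ and $|F(z_k)|\ge\eta\varepsilon/2$ for all $k$. Lemma 3 applies with the same $\kappa$ to the whole annulus. □

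Every example extends to higher dimensions by appending components $F_i(x)=x_i/\beta$ and starting these coordinates at zero. Theorems 1–4 therefore give the following classification.

**Corollary 1.** *Let $\beta L>1$ and $n\ge2$. A schedule guarantees the indicated property, for all problems of the class that satisfy Assumption H and all starting points, if and only if it satisfies the condition in the table.*

| Class of mappings | Property (I) | Property (T) |
|---|---|---|
| Gradients of strongly convex functions | $\sum\mu_k^{-2}=\infty$ | $\sum\mu_k^{-1}=\infty$ |
| Paramonotone | $\sum\mu_k^{-2}=\infty$ | $\sum\mu_k^{-1}=\infty$ |
| Monotone | $\sum\mu_k^{-2}=\infty$ | $\sum\mu_k^{-2}=\infty$ (for $n\ge6$, or for nondecreasing schedules) |

For $\mu_k=(k+1)^s$ with $s\ge0$, the two conditions are $s\le1/2$ and $s\le1$.

## 5. Application in Compressed Sensing

Consider the minimization of $\lambda\|y\|_1+\frac12\|Ay-b\|^2$ with $\lambda>0$. Splitting $y$ into positive and negative parts leads [18] to a solvable instance of (1) with $\mathscr C=\mathbb R^{2n}_+$ and

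$$F(x)=\min\{x,Hx+c\},\qquad H=[A,-A]^T[A,-A],\qquad c=\lambda\mathbf 1-[A,-A]^Tb.$$

We assume $\|A\|\le1$. This can be arranged by rescaling $A$, $b$ and $\lambda$ without changing the minimizers.

**Corollary 2.** *If $\|A\|\le1$, then for every schedule the projected trial points satisfy*

$$\min_{k<N}\|F(P_{\mathscr C}[z_k])\|\le3\left(\frac{(1+4\beta)^2R^2}{c_0\sum_{k<N}\mu_k^{-1}}\right)^{1/3},$$

*where $c_0$ is computed with $L=2$.*

*Proof.* Since $0\preceq H\preceq2I$, the mapping $x-F(x)=(x-Hx-c)_+$ is nonexpansive. Thus $F$ is $2$-Lipschitz, and

$$(F(x)-F(x'))^T(x-x')\ge\tfrac12\|F(x)-F(x')\|^2.$$

In particular, $v_k^T(z_k-x^*)\ge\|F(z_k)\|/2$. By (7) and (8),

$$R^2\ge\sum_{k<N}t_k\|F(z_k)\|\ge\frac{c_0}{(1+4\beta)^2}\sum_{k<N}\frac{\|F(z_k)\|^3}{\mu_k}.$$

Finally, $F(z)\le z$ componentwise, so $\|z-P_{\mathscr C}[z]\|\le\|F(z)\|$. Hence $\|F(P_{\mathscr C}[z])\|\le3\|F(z)\|$. □

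Thus a linearly growing factor still produces feasible points with arbitrarily small residual, provided that the projected trial points are monitored. For a constant factor the bound is $O(N^{-1/3})$, whereas (9) gives $O(N^{-1/4})$ for the iterates.

## 6. Conclusions

When $\beta L>1$ and $n\ge2$, convergence of the iterates is guaranteed exactly by $\sum\mu_k^{-2}=\infty$, and strong convexity does not relax this condition. Faster growth, up to the condition $\sum\mu_k^{-1}=\infty$, becomes safe for paramonotone mappings when success is measured at the trial points. Corollary 1 shows that both paramonotonicity and this change of criterion are needed.

Three cases are not settled here: the boundary value $\beta L=1$, the exact condition for affine mappings, and property (T) for general monotone mappings under irregular schedules in dimensions two to five.
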